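\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Leftover Traffic in Affine Dynamic Congestion Games with Exogenous Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation platforms send users to the currently shortest path, and the congestion they cause lingers or grows with the hazards on the road. Recent work on crowdsourced routing multiplies each road's congestion by a random coefficient $\alpha$ per time slot, and traces the inefficiency of myopic routing to missed exploration. We ask how much inefficiency remains when information does not depend on routing, so that exploration has no value. For nonatomic users, affine costs and discount factor $\rho$, we determine the worst case over all networks and time-varying demands. It depends only on the bound $\sigma$ on the conditional second moment $\rho\E[\alpha^2]$. With $\beta=1/(1+\sqrt{1-\sigma})$, the price of anarchy (PoA) is exactly $1/(1-\beta^2)$ for $\sigma\le2\sqrt2-2$, exactly $4\beta^2$ from there to $\sigma=1$, and infinite beyond. It thus rises from $\frac43$ to $4$ and then jumps to infinity. No informational mechanism improves this worst case. For $\sigma<1$, multiplying the marginal-cost toll by $1/\sqrt{1-\sigma}$ gives a guarantee that is optimal to first order in $\sigma$ among rules without demand forecasts.
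\end{abstract}

\section{Introduction}

A traffic jam outlasts the users who cause it. On a clear road it fades quickly, while after an accident it may keep growing. Li and Duan \cite{LD24,LD24j} capture this with a random coefficient that carries each path's congestion into the next time slot, switching between a low value $\alpha_L<1$ and a high value $\alpha_H\ge1$. Their platform learns about a path only from users who travel on it. Their lower bound of $2$ on the price of anarchy (PoA) comes from myopic users' refusal to explore, as do the bounds $1/(1-\rho)$ in the related models of \cite{LCD19,LD23}. Yet myopic users also ignore the congestion that they leave to their followers, and they would do so even if sensors watched every road.

Classical work measures this second loss at two extremes. If nothing is left over, nonatomic routing with affine costs has PoA $\frac43$ \cite{RT02}. If all earlier traffic stays forever, the constant $4$ arises in sequential and online routing \cite{HV07,HHP09}, priority-based routing \cite{FOV08} and fractional load balancing \cite{BK25}. In these works congestion neither fades nor grows, and the future is not discounted.

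Between the extremes, one can view the whole horizon as a single game with asymmetric costs, since earlier users delay later ones but not conversely. The closest general tool is then the bound of Perakis \cite{Per07}, which is $4/(4-c^2)$ or $c^2$ according to whether an asymmetry index $c^2$ is below or above $2$. For a constant coefficient with $\sigma=\rho\alpha^2<1$ and a long horizon, this index is $1/(1-\sigma)$. The bound therefore diverges as $\sigma\to1$, where the true value turns out to be $4$.

Two issues remain. The first is \emph{how large the loss from leftover traffic is, and which feature of the hazards governs it}. The second is \emph{how far a platform can reduce this loss without knowing future demand}. We study both for nonatomic users, affine costs and information that does not depend on routing. Our contributions are as follows.

\begin{itemize}
\item \emph{Exact PoA with a discontinuous threshold:} In Section~\ref{sec:poa}, we find the worst-case PoA over all networks and demands, for every bound $\sigma$ on the discounted second moment of the hazards. The key step is a Cauchy--Schwarz inequality that exploits the nonnegativity of flows. To our knowledge, the formula and the jump from $4$ to $\infty$ at $\sigma=1$ are new.
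\item \emph{Tightness on parallel networks:} The matching instances are parallel networks with unequal slopes and time-varying demand. They use either several user classes and a constant hazard, or one class with independent hazards and time-varying exogenous delays. For finite-state Markov hazards, we characterize when the PoA is finite.
\item \emph{Mechanism design and its limits:} In Section~\ref{sec:mech}, we show that informational mechanisms cannot lower the worst case. For $\sigma<1$, a rescaled toll guarantees $\frac12(1+1/\sqrt{1-\sigma})$, while no rule without forecasts beats $2/(1+\sqrt{1-\sigma})$. For $\sigma>1$, no such rule has a finite guarantee.
\end{itemize}

\section{System Model}

We first describe how congestion evolves, and then what users know about it.

\subsection{Dynamic Congestion Model}

A network has finitely many roads $e$ and user classes $k$. Each class has a nonempty set of paths, and each path is a set of roads. The network is \emph{parallel} if every path is a single road. In slot $t\in\{0,1,\dots\}$, a divisible mass $N_k(t)$ of class-$k$ users arrives and is split among its paths, putting flow $n_e(t)$ on road $e$. The load of this road is $u_e(0)=n_e(0)$ and
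\begin{equation}\label{eq:load}
u_e(t)=\alpha_e(t-1)\,u_e(t-1)+n_e(t),\qquad t\ge1,
\end{equation}
where $\alpha_e(t)$ is the hazard coefficient. Its travel cost is
\begin{equation}\label{eq:cost}
c_e(t)=b_e(t)+a_e u_e(t),
\end{equation}
with a fixed slope $a_e\ge0$ and an exogenous delay $b_e(t)$. A path $p$ costs $c_p(t)=\sum_{e\in p}c_e(t)$.

For $a_e=1$ and $b_e(t)=\ell_e(0)\prod_{j<t}\alpha_e(j)$, we get $c_e(t)=\ell_e(t)+n_e(t)$ with
\[
\ell_e(t+1)=\alpha_e(t)\big(\ell_e(t)+n_e(t)\big).
\]
This is a stochastic path of \cite{LD24} with a linear correlation function. The safe path there has $\alpha_e\equiv0$ and constant $b_e$. We omit the error cost $V(\cdot)$ of \cite{LD24}, which belongs to its learning process.

\subsection{Hazard and Information Model}

Let the filtration $(\F_t)$ describe the environment. The variables $N_k(t)$, $b_e(t)$ and $\alpha_e(t-1)$ are $\F_t$-measurable, nonnegative and unaffected by routing. Each is bounded, by a constant that may depend on $t$. Fix a discount factor $\rho\in(0,1)$.

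\begin{definition}
An instance has \emph{hazard index} at most $\sigma$ if
\begin{equation}\label{eq:index}
\rho\,\E\big[\alpha_e(t)^2\mid\F_t\big]\le\sigma\quad\text{for all $e$ and $t$.}
\end{equation}
\end{definition}

For memoryless hazards that are high with probability $\bar x$, the index is $\rho(\bar x\alpha_H^2+(1-\bar x)\alpha_L^2)$. Condition (\ref{eq:index}) allows $\alpha_H>1$ and any dependence across roads.

In slot $t$, the platform publishes a $\sigma$-field $\G_t\subseteq\F_t$ that includes the current demands. This information may be complete, noisy or stale. It is \emph{exogenous}, meaning that it is the same under every routing policy.

\section{Problem Formulations and PoA Analysis}\label{sec:poa}

We now define the two policies and determine the largest gap between them.

\subsection{Myopic and Socially Optimal Policies}

A policy chooses $\G_t$-measurable path flows that meet the demands in every slot. Its long-term social cost is
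\begin{equation}\label{eq:social}
C=\sum_{t\ge0}\rho^t\,\E\Big[\sum_e n_e(t)c_e(t)\Big].
\end{equation}
A policy is \emph{myopic} if each class uses only those of its paths that minimize $\E[c_p(t)\mid\G_t]$. Write $C^{(m)}$ for its cost, and $C^*$ for the infimum of (\ref{eq:social}) over all policies. Let $\PoA^{(m)}(\sigma)$ be the least $R$ such that $C^{(m)}\le R\,C^*$ for every myopic policy in every instance of hazard index at most $\sigma$.

\subsection{Exact PoA of the Myopic Policy}

For $0\le\sigma\le1$, put
\begin{equation}
\delta=\sqrt{1-\sigma},\qquad\beta=\frac1{1+\delta}.
\end{equation}
The usual variational argument \cite{CSS04,Per07} asks what a second flow $z$ would pay when facing the load $u$ of the myopic flow $n$. The next lemma bounds this amount. In our application, $A$ moves loads forward by one slot and $v$ is the load of $z$.

\begin{lemma}\label{lem:cs}
Let $A$ be a linear operator on a real Hilbert space with $\|A\|^2\le\sigma\le1$. For any vectors $u,v$, put $n=u-Au$ and $z=v-Av$. Then $\ip nu\ge0$, $\ip zv\ge0$, and
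\begin{equation}\label{eq:cs}
\ip zu+\beta^2\ip n{A^2v}\le2\beta\sqrt{\ip nu\ip zv}.
\end{equation}
\end{lemma}

The second term in (\ref{eq:cs}) is a fictitious charge to myopic users for the load that the other policy had two slots earlier. It is nonnegative for real traffic, so we can discard it afterwards. Adding it is what keeps the constant bounded as $\sigma\to1$. The idea of completing a causal operator by an anticausal one comes from Nehari's theorem \cite{Neh57}, and the proof borrows the defect operator of dilation theory \cite{NF70}. It needs no result from either.

\begin{theorem}\label{thm:main}
In the nonatomic affine model (\ref{eq:load})--(\ref{eq:cost}) with exogenous information,
\begin{equation}\label{eq:main}
\PoA^{(m)}(\sigma)=
\begin{cases}
1/(1-\beta^2),&0\le\sigma\le2\sqrt2-2,\\
4\beta^2,&2\sqrt2-2\le\sigma\le1,\\
\infty,&\sigma>1.
\end{cases}
\end{equation}
For every bounded hazard law with $\rho\E[\alpha^2]=\sigma$, this value is approached under full information by multi-class parallel networks whose roads share one i.i.d.\ hazard sequence with that law. Their demands and delays depend on time and on past hazards. For constant $\alpha$, these instances are deterministic.
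\end{theorem}

In the worst case, myopic users fill each road at a geometrically increasing rate. The road's leftover load then deters later users, who fill fresh roads in turn. A planner skips the filling phase, so that these later users find the road nearly empty.

Formula (\ref{eq:main}) has the two branches of \cite{Per07}, with $1/(1-\sigma)$ replaced by $4\beta^2$. This is strictly smaller for all $0<\sigma<1$ and never exceeds $4$. To see why the jump occurs, note that the residue of one unit of traffic after $t$ slots has discounted mean square $\sigma^t$ under i.i.d.\ hazards. For $\sigma>1$, a cheap early decision can therefore do unbounded harm.

Theorem~\ref{thm:main} also says something about crowdsourcing. Let $\G_t$ be generated by the demands and the reports that the myopic policy itself collects, and suppose that (\ref{eq:index}) holds with the reporting noise included in $\F_t$. Then myopic routing is within the factor (\ref{eq:main}) of every policy that is handed those same reports. Any further loss comes from which reports are collected, and we do not bound that part.

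\subsection{Single-Class Networks and Markov Hazards}

The instances of Theorem~\ref{thm:main} give different classes different roads, and their demand reacts to the hazards. We can remove both features by changing the hazards and delays.

\begin{proposition}\label{prop:single}
For $0<\sigma\le1$, the value (\ref{eq:main}) is also approached by parallel networks with one class, deterministic time-varying demand and full information. Their hazards are independent across roads and slots, with laws that vary over both. Each road's exogenous delay depends only on time and on its own past hazards.
\end{proposition}

We leave open the exact constant for the narrower network of \cite{LD24}, with equal slopes, stationary arrivals and no such delays.

For persistent hazards, (\ref{eq:index}) looks only at the worst state. The sharp condition for a finite PoA is instead spectral.

\begin{proposition}\label{prop:markov}
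Fix a finite irreducible transition matrix $(p_{ij})$ and a positive function $g$ on its states. Consider all instances with $\alpha_e(t)=g(X_e(t+1))$, where each $X_e$ is an $(\F_t)$-Markov chain with this matrix. Their worst-case PoA is finite if and only if the matrix $Q_{ij}=\rho\,p_{ij}\,g(j)^2$ has spectral radius $\lambda\le1$. If $\lambda>1$, it is infinite already for one class on two identical parallel roads, with a common hazard and hazard-dependent demand.
\end{proposition}

Up to the discount, $Q$ is the matrix that decides mean-square stability of a scalar Markov jump system \cite{CFM05}.

\section{Mechanism Design without Forecasts}\label{sec:mech}

We first rule out informational mechanisms, and then turn to prices.

\subsection{Limits of Informational Mechanisms}

An informational mechanism privately recommends paths, possibly at random. Users know their class. In our instances each class arrives in a single slot, so they also know the time. Let $f_{kp}(t)$ be the mass of class $k$ that is told to take $p$. The mechanism is \emph{obedient} if $\E[f_{kp}(t)(c_p(t)-c_{p'}(t))]\le0$ for all paths $p,p'$ of that class.

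\begin{lemma}\label{lem:info}
On the deterministic instances of Theorem~\ref{thm:main}, every obedient mechanism costs at least $C^{(m)}$. Hence no informational mechanism has a worst-case ratio below (\ref{eq:main}).
\end{lemma}

The proof repeats, slot by slot, the argument that correlation cannot help in a convex nonatomic game of complete information \cite[Prop.~4]{KST}. Thus the guarantee $\frac54$ that \cite{LD24} states for its own network does not extend to our wider class.

\subsection{Rescaled Toll Design and Analysis}

The true marginal cost of a trip depends on future traffic. Our toll replaces this unknown quantity by a multiple of present traffic.

\begin{definition}[Rescaled toll]\label{def:toll}
For $\sigma<1$, each user of road $e$ in slot $t$ pays $a_en_e(t)/\sqrt{1-\sigma}$. Users minimize expected travel cost plus toll. Tolls are transfers and do not enter (\ref{eq:social}).
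\end{definition}

For comparison, call a routing rule \emph{forecast-free} if its flows in slot $t$ may depend on the network, the hazards, the demands up to $t$ and private randomness, but on nothing else. Such a rule may dictate every user's path. We compare its expected cost with $C^*$ on each fixed demand sequence.

\begin{theorem}\label{thm:toll}
In the model of Theorem~\ref{thm:main} with hazard index at most $\sigma<1$, every equilibrium under the rescaled toll costs at most
\begin{equation}\label{eq:toll}
\frac12\Big(1+\frac1{\sqrt{1-\sigma}}\Big)\,C^*.
\end{equation}
On multi-class parallel networks with a known constant hazard $\alpha=\sqrt{\sigma/\rho}$, no forecast-free rule guarantees a ratio below $2\beta$ if $\sigma<1$, or any finite ratio if $\sigma>1$.
\end{theorem}

Both bounds are $1+\sigma/4+O(\sigma^2)$, and we do not close the gap between them. The factor in (\ref{eq:toll}) is below the myopic value (\ref{eq:main}) exactly when $\sigma<4\sqrt5-8\approx0.944$. The last claim shows that even full control cannot move the threshold $\sigma=1$ unless demand can be forecast.

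\section{Numerical Illustration}

From Beijing traffic data, \cite{LD24} fits $\alpha_H=1.3$, $\alpha_L=0.3$ and four hazard frequencies $\bar x$, and uses $\rho=0.98$. Treating these hazards as memoryless gives $\sigma=0.98(0.09+1.6\bar x)$. Table~\ref{tab} evaluates the bounds. They are worst cases over networks and demands, not predictions for those streets.

\begin{table}[ht]
\centering
\caption{Worst-case ratios at the fitted hazard parameters}\label{tab}
\begin{tabular}{cccccc}
\toprule
$\bar x$&$\sigma$&Formula of \cite{Per07}&Exact (\ref{eq:main})&Toll (\ref{eq:toll})&$2\beta$\\
\midrule
0.1064&0.255&1.51&1.40&1.08&1.07\\
0.1915&0.388&1.69&1.46&1.14&1.12\\
0.3883&0.697&3.30&1.71&1.41&1.29\\
0.9362&1.556&--&$\infty$&--&--\\
\bottomrule
\end{tabular}
\end{table}

The jump occurs at $\bar x\approx0.582$, whereas $\E[\alpha]<1$ for all $\bar x<0.7$. Between these values, every jam fades in expectation and the PoA is still infinite.

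\appendix

\subsection{Proof of Lemma~\ref{lem:cs}}

The definitions of $\beta$ and $\delta$ give
\begin{equation}\label{eq:id}
\beta+\beta\delta=1,\quad\beta\sigma=1-\delta,\quad1+\beta^2\sigma=2\beta.
\end{equation}
Let $D=(\sigma I-A^*A)^{1/2}$. In the direct sum of two copies of the space, define
\[
U=(\delta u-\beta A^*n,\ Du),\qquad W=(v-\beta Av,\ \beta Dv).
\]
First,
\[
\|W\|^2=(1+\beta^2\sigma)\|v\|^2-2\beta\ip v{Av}=2\beta\ip zv.
\]
Next, using $\delta^2+\sigma=1$, $u=n+Au$ and $\|A^*n\|^2\le\sigma\|n\|^2$,
\begin{align*}
\|U\|^2&=\|u\|^2-\|Au\|^2-2\beta\delta\ip n{Au}+\beta^2\|A^*n\|^2\\
&\le(1+\beta^2\sigma)\|n\|^2+2(1-\beta\delta)\ip n{Au}\\
&=2\beta\ip nu.
\end{align*}
This proves both nonnegativity claims. Finally,
\begin{align*}
\ip UW={}&(\delta+\beta\sigma)\ip uv-\beta\delta\ip u{Av}\\
&-\beta\ip{n+Au}{Av}+\beta^2\ip n{A^2v}\\
={}&\ip uv-\ip u{Av}+\beta^2\ip n{A^2v}.
\end{align*}
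This is the left side of (\ref{eq:cs}), and $\ip UW\le\|U\|\|W\|$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Upper Bound}
Let $\sigma\le1$ and fix a horizon $T$. Consider the square-integrable $(\F_t)$-adapted arrays $w_e(t)$, indexed by $t\le T$ and the roads with $a_e>0$. They form a Hilbert space under
\begin{equation}\label{eq:ip}
\ip w{w'}=\sum_{t\le T}\rho^t\sum_ea_e\E[w_e(t)w'_e(t)].
\end{equation}
Set $(Aw)_e(0)=0$ and $(Aw)_e(t)=\alpha_e(t-1)w_e(t-1)$. Conditioning on $\F_{t-1}$ and using (\ref{eq:index}) gives $\|A\|^2\le\sigma$.

Let $n,u$ be the flows and loads of a myopic policy, and $z,v$ those of any policy. By (\ref{eq:load}), $n=u-Au$ and $z=v-Av$. Put $B(z)=\sum_{t\le T}\rho^t\sum_e\E[b_e(t)z_e(t)]$, summing over all roads. The cost up to slot $T$ is then $C_T(z)=B(z)+\ip zv$.

With $c_e(t)$ denoting the myopic costs, each slot satisfies
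\[
\sum_e\big(n_e(t)-z_e(t)\big)\E[c_e(t)\mid\G_t]\le0.
\]
Both flows are $\G_t$-measurable. Taking expectations and summing therefore gives
\begin{equation}\label{eq:vi}
C_T(n)\le B(z)+\ip zu.
\end{equation}
The arrays $n$ and $A^2v$ are nonnegative, so Lemma~\ref{lem:cs} yields
\begin{equation}\label{eq:cross}
\ip zu\le2\beta\sqrt{\ip nu\ip zv}.
\end{equation}
For $\theta\in[0,1]$, the AM--GM inequality now gives
\begin{align*}
\theta C_T(n)&\le B(z)+\ip zv+\theta^2\beta^2\ip nu\\
&\le C_T(z)+\theta^2\beta^2C_T(n).
\end{align*}
Take $\theta=\min\{1,1/(2\beta^2)\}$ and let $T\to\infty$. Since $\beta^2\le\frac12$ exactly when $\sigma\le2\sqrt2-2$, we obtain the upper bound in (\ref{eq:main}).

\subsubsection{Normalization}
For $\sigma=0$, Pigou's example in one slot gives $\frac43$ \cite{RT02}. Let $s=\sqrt\sigma>0$. It suffices to construct deterministic instances with finitely many active slots, no discounting and constant hazard $s$.

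Indeed, given i.i.d.\ hazards with $\rho\E[\alpha^2]=s^2$, put $Z_t=\prod_{j<t}(\alpha(j)/s)$. Multiply all demands, delays and flows in slot $t$ by $Z_t$. Since $\alpha(t-1)Z_{t-1}=sZ_t$, all loads and travel costs in that slot are also multiplied by $Z_t$. Myopic policies thus remain myopic. Social costs are unchanged, because $\rho^t\E[Z_t^2]=1$.

\subsubsection{Worst-Case Instance}
Fix $0<r<\min\{1,1/s\}$ and an integer $T$. Put $\epsilon_0=1$, $\epsilon_i=1-rs$ for $i\ge1$, and
\begin{equation}\label{eq:m}
m_i=\epsilon_i\sum_{k=0}^{T-i}r^{2k},\qquad\mu=\frac{1-rs}{1-r^2}.
\end{equation}
The $m_i$ are uniformly bounded. As $T\to\infty$, the averages of $m_i$ and $m_i^2$ over $0\le i\le T$ tend to $\mu$ and $\mu^2$. We will also use
\begin{equation}\label{eq:sum}
\sum_{k\ge l\ge0}r^{k+l}s^{k-l}=\frac1{(1-r^2)(1-rs)}.
\end{equation}

For $i,j\in\{0,\dots,T\}$, let $L_{ij}=r^{-i}s^j$. Create a road $e_{ij}$ with slope $L_{ij}^2$ and no delay. Class $(i,j)$ arrives only in slot $i+j$, with mass $m_i/L_{ij}$. It may use
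\begin{itemize}
\item the roads $e_{i'j}$ with $i'\ge i$,
\item the roads $e_{ij'}$ with $j'\le j$, and
\item a private safe road of constant cost $L_{ij}$.
\end{itemize}

Let class $(i,j)$ send $\epsilon_iL_{ij}/L_{i'j}^2$ to each $e_{i'j}$ with $i'\ge i$. By (\ref{eq:m}), this meets its demand. Road $e_{i'j}$ then costs $L_{ij}$ in slot $i+j$, by induction on $i\le i'$: the case $i=0$ is immediate, and
\[
sL_{i-1,j}+(1-rs)L_{ij}=L_{ij}.
\]
A road $e_{ij'}$ with $j'\le j$ receives nothing after slot $i+j'$, so in slot $i+j$ it costs $s^{j-j'}L_{ij'}=L_{ij}$. All options of each class thus cost the same. The policy is myopic, and
\[
C^{(m)}=(T+1)\sum_im_i.
\]

\subsubsection{A Better Policy}
Fix $\theta\in[0,1]$. Let class $(i,j)$ send a fraction $\theta(1-rs)(rs)^k$ of its mass to $e_{i,j-k}$, for $0\le k\le j$. The rest takes the safe road, at total cost $m_i(1-\theta+\theta(rs)^{j+1})$.

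Road $e_{ij}$ now receives $\theta(1-rs)m_ir^k/L_{ij}$ in slot $i+j+k$ for $0\le k\le T-j$, and nothing else. By (\ref{eq:sum}), its users pay at most $\theta^2\mu m_i^2$ in total. Summing over $i$ and $j$ gives
\begin{equation}\label{eq:ratio}
\limsup_{T\to\infty}\frac{C^*}{C^{(m)}}\le1-\theta+\theta^2\mu^2.
\end{equation}

If $\sigma<1$, choose $r=\beta s$. By (\ref{eq:id}), $1-rs=\delta$ and $1-r^2=2\beta\delta$, so $\mu=1/(2\beta)$. If $\sigma=1$, let $r\to1$, so that $\mu\to\frac12=1/(2\beta)$. In both cases take $\theta=\min\{1,2\beta^2\}$. The right side of (\ref{eq:ratio}) becomes $1-\beta^2$ if $\beta^2\le\frac12$, and $1/(4\beta^2)$ otherwise.

If $\sigma>1$, take $\theta=1$ and let $r\to1/s$. Then $\mu\to0$, and the PoA is infinite.

\subsection{Proof of Proposition~\ref{prop:single}}

We again work without discounting. To restore it, multiply the hazards by $\rho^{-1/2}$, and the demands, delays and flows of slot $t$ by $\rho^{-t/2}$. Keep $s,r,\epsilon_i,m_i,\mu$ as above, and put $L_t=r^{-t}$.

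There is a safe road with slope $0$ and delay $L_t$. For each $i\in\{0,\dots,T\}$, there is a group of $J$ roads with slope $JL_i^2$. A road in group $i$ has hazard $s$ in slots $t<i$. In each slot $t\ge i$, independently, its hazard is $1/r$ with probability $(rs)^2$ and $0$ otherwise. All these hazards have second moment $s^2$. Call a road \emph{open} as long as none of its past hazards is $0$. Its delay is $0$ while it is open and $L_t$ afterwards. The demand is $m_t/L_t$ for $t\le T$, and zero later.

In slot $t$, send $\epsilon_tL_t/(JL_i^2)$ to every road in each group $i\ge t$. This meets the demand, and the same induction as before shows that these roads cost $L_t$. An open road in a group $i<t$ costs $L_ir^{-(t-i)}=L_t$. Every other road costs its delay $L_t$. This policy is therefore myopic, with $C^{(m)}=\sum_tm_t$.

For the comparison policy, fix $\theta\in(0,1)$ and put $\eta=\theta(1-rs)\mu$. In slot $i+k\le T$, where $k\ge0$, prescribe flow $\eta s^{-k}/(JL_i)$ on each open road of group $i$. The remaining users take the safe road. If the prescribed total $F_t$ exceeds the demand, everyone in that slot takes the safe road instead, which can only lower the costs on the other roads.

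A road of group $i$ is open in slot $i+k$ with probability $(rs)^{2k}$. By (\ref{eq:sum}), the expected cost on this group is at most
\[
\eta^2\sum_{k\ge0}(rs)^{2k}s^{-k}\sum_{l=0}^ks^{-l}r^{l-k}=\theta^2\mu^3.
\]
Moreover,
\[
L_t\E[F_t]=\eta\sum_{k=0}^t(rs)^k=\theta\mu\big(1-(rs)^{t+1}\big).
\]
Since $m_t\ge\mu(1-r^{2(T-t+1)})$, we have $m_t>\theta\mu$ except in a number of slots bounded independently of $T$. In each remaining slot, the law of large numbers and bounded convergence show that the expected safe-road cost tends to $m_t-L_t\E[F_t]$ as $J\to\infty$. In the exceptional slots it is at most $m_t$.

Letting $J\to\infty$ and then $T\to\infty$ gives (\ref{eq:ratio}) again. We choose $r$ and $\theta$ as before, letting $\theta\to1$ where needed.

\subsection{Proof of Proposition~\ref{prop:markov}}

By the Perron--Frobenius theorem, $Qh=\lambda h$ for a positive vector $h$. Scale it so that $\min h=1$, and put $\kappa=\max h$.

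Suppose $\lambda\le1$. Insert the weight $h(X_e(t))$ inside the expectation in (\ref{eq:ip}) to define $\ip\cdot\cdot_h$. Since
\[
\rho\,\E[\alpha_e(t)^2h(X_e(t+1))\mid\F_t]=\lambda h(X_e(t)),
\]
the operator $A$ is a contraction for this inner product. Lemma~\ref{lem:cs} with $\sigma=1$ and the nonnegativity of flows and loads give
\begin{align*}
\ip zu\le\ip zu_h&\le2\sqrt{\ip nu_h\ip zv_h}\\
&\le2\kappa\sqrt{\ip nu\ip zv}.
\end{align*}
This is (\ref{eq:cross}) with $\kappa\ge1$ in place of $\beta$. Together with (\ref{eq:vi}), it bounds the PoA by $4\kappa^2$.

Suppose $\lambda>1$. Take two roads with unit slope, no delay, a common hazard and full information. Fix $t\ge1$, and put $\Pi=\prod_{j<t}\alpha(j)$ and $\omega=\rho^t\E[\Pi^2]$. Then $\omega=\E[(Q^t\mathbf1)_{X(0)}]\ge\lambda^t/\kappa$. Let the demand be $1$ in slot $0$, $\Pi/\sqrt\omega$ in slot $t$, and zero otherwise.

Myopic users split evenly in slot $0$, so both roads cost at least $\Pi/2$ in slot $t$. Hence $C^{(m)}\ge\sqrt\omega/2$. Using one road in slot $0$ and the other in slot $t$ costs $2$. The ratio diverges with $t$.

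\subsection{Proof of Lemma~\ref{lem:info}}

Let $n,c$ be the myopic flows and costs, and $\tilde n,\tilde c$ those of an obedient mechanism. Assume inductively that, before slot $t$, the flows agree almost surely on all roads with $a_e>0$. In slot $t$ we then have $\tilde c_e=c_e+a_e(\tilde n_e-n_e)$.

Sum the obedience constraints over $p$, average them over $p'$ with the myopic path shares, and sum over classes. This gives
\[
\E\sum_e(\tilde n_e-n_e)\tilde c_e\le0.
\]
Since $n$ uses only shortest paths under $c$, we also have $\sum_e(\tilde n_e-n_e)c_e\ge0$. Subtracting yields $\E\sum_ea_e(\tilde n_e-n_e)^2\le0$, which completes the induction. Thus $\tilde c=c$, and $\sum_e\tilde n_e\tilde c_e\ge\sum_en_ec_e$ in every slot.

\subsection{Proof of Theorem~\ref{thm:toll}}

\subsubsection{Guarantee of the Toll}
Use the space (\ref{eq:ip}) and put $\tau=1/\delta$. Let $n,u$ belong to a tolled equilibrium and $z,v$ to any policy. Inequality (\ref{eq:vi}) becomes
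\[
C_T(n)\le B(z)+\ip zu+\tau\ip{z-n}n.
\]
Let $w=(I-A^*)^{-1}z$, so that $\ip zu=\ip wn$ and $\ip zv=\ip wz$. Completing the square in $n$ gives
\[
C_T(n)\le B(z)+\frac{\|w+\tau z\|^2}{4\tau}.
\]
Now $\|w-z\|^2=\|A^*w\|^2\le\sigma\|w\|^2$, which rearranges to
\[
\|w\|^2+\tau^2\|z\|^2\le2\tau^2\ip wz.
\]
Hence $\|w+\tau z\|^2\le2\tau(1+\tau)\ip zv$, and $C_T(n)\le\frac{1+\tau}2C_T(z)$. Letting $T\to\infty$ proves (\ref{eq:toll}).

\subsubsection{Lower Bound for $\sigma<1$}
The case $\sigma=0$ is trivial. Otherwise, normalize to no discounting and hazard $s$, and let $r=\beta s$. We adapt the nested-set adversary of online load balancing \cite{ANR95}.

Take $J$ roads with unit slope and no delay, and one class for each nonempty set of roads. Order the roads uniformly at random. Let $S_t$ consist of the first $J_t=\lceil Jr^{2t}\rceil$ of them. In slot $t\le T$, a mass $J_tr^{-t}$ of class $S_t$ arrives.

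Consider the road in a fixed position $q\le J_t$. Given $S_0,\dots,S_t$ and the rule's randomness, it is uniform on $S_t$. Its expected flow in slot $t$ is therefore $r^{-t}$. For $q>J_t$, the flow is zero. The total cost on a road is a nonnegative quadratic form in its flow sequence by Lemma~\ref{lem:cs}, and so is convex. By Jensen's inequality for each position, the rule's expected cost is at least
\[
\sum_{t\le T}J_tr^{-2t}\sum_{k=0}^t(rs)^k.
\]

A planner who knows the order can spread the users of slot $t$ evenly over $S_t\setminus S_{t+1}$. For large $J$ these sets are nonempty, and they are disjoint. Hence, for every order,
\[
C^*\le\sum_{t\le T}\frac{J_t^2r^{-2t}}{J_t-J_{t+1}}.
\]
Some order makes the rule's cost at least its average. As $J\to\infty$ and then $T\to\infty$, the ratio of the two bounds tends to $(1-r^2)/(1-rs)=2\beta$.

\subsubsection{Lower Bound for $\sigma>1$}
In the same normalization, let a unit mass choose between two unit-slope roads in slot $0$. One road receives expected flow at least $\frac12$. In slot $t$, let a unit mass arrive that can use only this road. The rule pays at least $s^t/2$ in expectation, while $C^*\le2$. Letting $t\to\infty$ completes the proof.

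\begin{thebibliography}{99}
\bibitem{LD24} H. Li and L. Duan, ``Distributed learning for dynamic congestion games,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2405.03031.
\bibitem{LD24j} H. Li and L. Duan, ``Human-in-the-loop learning for dynamic congestion games,'' arXiv:2404.15599, 2024.
\bibitem{LCD19} Y. Li, C. Courcoubetis, and L. Duan, ``Recommending paths: Follow or not follow?'' in \emph{Proc. IEEE INFOCOM}, 2019.
\bibitem{LD23} H. Li and L. Duan, ``When congestion games meet mobile crowdsourcing: Selective information disclosure,'' in \emph{Proc. AAAI}, 2023.
\bibitem{RT02} T. Roughgarden and \'E. Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, vol. 49, 2002.
\bibitem{HV07} T. Harks and L. A. V\'egh, ``Nonadaptive selfish routing with online demands,'' in \emph{Proc. CAAN}, 2007.
\bibitem{HHP09} T. Harks, S. Heinz, and M. E. Pfetsch, ``Competitive online multicommodity routing,'' \emph{Theory Comput. Syst.}, vol. 45, 2009.
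\bibitem{FOV08} B. Farzad, N. Olver, and A. Vetta, ``A priority-based model of routing,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2008.
\bibitem{BK25} S. Borst and D. Kashaev, ``Improved online load balancing in the two-norm,'' arXiv:2511.03345, 2025.
\bibitem{Per07} G. Perakis, ``The `price of anarchy' under nonlinear and asymmetric costs,'' \emph{Math. Oper. Res.}, vol. 32, 2007.
\bibitem{CSS04} J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, ``Selfish routing in capacitated networks,'' \emph{Math. Oper. Res.}, vol. 29, 2004.
\bibitem{Neh57} Z. Nehari, ``On bounded bilinear forms,'' \emph{Ann. of Math.}, vol. 65, 1957.
\bibitem{NF70} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{CFM05} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{KST} F. Koessler, M. Scarsini, and T. Tomala, ``Convergence and correlation in large games,'' arXiv:2107.06312, version of February 2023.
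\bibitem{ANR95} Y. Azar, J. Naor, and R. Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol. 18, 1995.
\end{thebibliography}

\end{document}
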